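# Limits of Linear Programming for the Minimum Weighted Paired-Dominating Set Problem Beyond Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tural and Arı solve the minimum weighted paired-dominating set problem in trees by a linear program of linear size. We study how far this can be extended when arbitrary additional variables and constraints are allowed. With weights on the pairing edges, we show that $2^{\Theta(n)}$ inequalities are necessary and sufficient for a family of $n$-vertex convex bipartite graphs, each consisting of a path and copies of one further vertex. The lower bound persists for approximation within any fixed factor, whereas polynomially many inequalities suffice for all biconvex graphs. With weights on the vertices only, $O(n^7)$ inequalities suffice for all convex bipartite graphs, but some chordal bipartite graphs and some strongly chordal graphs need $2^{\Omega(n/\log n)}$. Our constructions also show that the edge-weighted problem is NP-hard in convex bipartite graphs and that the vertex-weighted problem is NP-hard in chordal bipartite and strongly chordal graphs.

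**Keywords:** graph theory, paired-domination, linear programming, extended formulation, lower bound

## 1. Introduction

Domination problems model the placement of facilities that serve their surroundings. In paired-domination, the facilities must also be grouped into adjacent pairs. In this paper, we study the size of the linear programs that solve the weighted version of this problem.

Let $G=(V,E)$ be a simple graph with $n$ vertices, none of them isolated, and let $N(v)$ be the set of neighbors of $v$. A matching *covers* the ends of its edges. It is *dominating* if every vertex has a covered neighbor. The sets covered by dominating matchings are the *paired-dominating sets* of Haynes and Slater [2].

The incidence vector $(x,y)$ of a matching records its covered vertices in $x$ and its edges in $y$. Let $P(G)$ be the convex hull of the incidence vectors of the dominating matchings, and let $X(G)$ be its projection onto the $x$ variables. The minimum weighted paired-dominating set problem (MW-PDSP) is to minimize $\sum_i w_ix_i+\sum_e\alpha_ey_e$ over $P(G)$. As in the integer programs of [1], edge weights are paid on the pairing edges. When $\alpha=0$, only $X(G)$ matters.

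The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set has $Q$ as an affine image. Additional variables and equations are free. Passing to a face or an affine image does not increase $\operatorname{xc}$.

A bipartite graph is *convex* if one color class can be ordered so that all neighborhoods in that class are intervals. It is *biconvex* if both classes can be so ordered, and *chordal bipartite* if it has no induced cycle of length at least six. Trees and convex bipartite graphs are chordal bipartite. A graph is *strongly chordal* if its vertices can be deleted one at a time so that, at each step, the closed neighborhoods of the neighbors of the deleted vertex are nested [3].

The unweighted problem is NP-hard in bipartite and split graphs [4] and in circle graphs [5]. It is polynomial in convex bipartite [6], chordal bipartite [7] and strongly chordal graphs [8]. Algorithms for vertex weights are known for trees [9] and block graphs [10]. The closest work is that of Tural and Arı [1], who introduce edge weights and describe $P(T)$ by $O(n)$ constraints for every tree $T$. We know of no earlier lower bound on the size of linear programs for paired-domination.

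We prove the following worst-case bounds. The lower bounds hold for infinitely many $n$ and use no complexity assumption.

| Class | $\operatorname{xc}(P(G))$: edge and vertex weights | $\operatorname{xc}(X(G))$: vertex weights |
|---|---|---|
| biconvex | $n^{O(1)}$ | $O(n^7)$ |
| convex bipartite | $2^{\Theta(n)}$ | $O(n^7)$ |
| chordal bipartite | $2^{\Theta(n)}$ | $2^{\Omega(n/\log n)}$ and $2^{O(n)}$ |

Thus compact formulations stop at different classes for the two kinds of weights. In convex bipartite graphs, the edge weights introduced in [1] are solely responsible for the exponential growth. Our lower bounds use results on matchings [11, 12] and stable sets [13]. A different side constraint that makes bipartite matching hard for linear programs is studied in [14].

## 2. Linear Programming and Paired-domination with Edge Weights

The relaxation used in [1] has the constraints

$$\sum_{j\in N(i)}x_j\ge1\quad\forall i\in V,\tag{1}$$

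$$x_i=\sum_{j\in N(i)}y_{ij}\quad\forall i\in V,\tag{2}$$

$$0\le x\le 1,\qquad 0\le y\le 1.\tag{3}$$

In a convex bipartite graph, the matrix of (1) consists of an interval matrix and its transpose, so it is totally unimodular. The matrix of (2) is totally unimodular as well. One might therefore hope that the result for trees extends to these graphs.

Let $G(p,q)$ be the following graph. Take a path with $2p-1$ vertices. Call its vertices in odd positions *sites* and the others *links*. Add $q$ pairwise nonadjacent *hubs*, each adjacent to all sites and to no link. Ordering the sites along the path shows that $G(p,q)$ is convex.

Consider $G(3,1)$, with path $a,t,b,t',c$ and hub $r$. Setting $y=1/3$ on $ar,cr,bt,bt'$ and $y=0$ elsewhere gives a solution of (1)–(3) with $\sum_e y_e=4/3$. None of these four edges is dominating by itself, so this point is not in $P(G(3,1))$. We will show that with many hubs no small linear program can repair this failure.

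We first state the tool used for all our upper bounds. It is a form of the standard passage from dynamic programs to linear programs [15, 16].

A *scheme* is a finite set of states and rules $\sigma\to(\sigma_1,\dots,\sigma_j;Q)$. Here $0\le j\le2$, the states $\sigma_i$ precede $\sigma$ in a fixed order, and $Q\subseteq\mathbb R^d$ is a nonempty polytope. A *derivation* from $\sigma$ consists of a rule at $\sigma$, a point of its polytope, and a derivation from each $\sigma_i$. Its *value* is the sum of all the chosen points. Let $K(\sigma)$ be the convex hull of the values of the derivations from $\sigma$.

**Proposition 2.1.** *If $K(\sigma_0)\neq\emptyset$, then $\operatorname{xc}(K(\sigma_0))$ is at most the sum of $\operatorname{xc}(Q)+1$ over all rules.*

*Proof.* Discard the states without derivations and the rules that use them. For each rule $\pi$ with polytope $Q_\pi$, introduce $\lambda_\pi\ge0$ and $z_\pi\in\lambda_\pi Q_\pi$. Homogenizing a formulation of $Q_\pi$ expresses this with $\operatorname{xc}(Q_\pi)+1$ inequalities. For every state $\sigma$, require
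$$\sum_{\pi\text{ at }\sigma}\lambda_\pi=[\sigma=\sigma_0]+\sum_\pi m_\pi(\sigma)\lambda_\pi,$$
where $m_\pi(\sigma)$ counts the occurrences of $\sigma$ on the right side of $\pi$.

Counting the uses of the rules in a derivation shows that its value is $\sum_\pi z_\pi$ for some solution. Conversely, let $g$ be linear and let $f(\sigma)$ be its minimum over $K(\sigma)$. Every solution satisfies $g(z_\pi)\ge\lambda_\pi\bigl(f(\sigma)-\sum_i f(\sigma_i)\bigr)$ for each rule $\pi$. Summing gives $g(\sum_\pi z_\pi)\ge f(\sigma_0)$. As $g$ is arbitrary, $\sum_\pi z_\pi\in K(\sigma_0)$. □

**Proposition 2.2.** *For every graph $G$, we have $\operatorname{xc}(X(G))\le\operatorname{xc}(P(G))=O(n^22^n)$.*

*Proof.* Use a start state and the subsets of $V$ as states. The start state passes to any dominating set. A set $S$ passes to $S\setminus e$ for any edge $e\subseteq S$, contributing the incidence vector of $\{e\}$. The empty set terminates. Apply Proposition 2.1. □

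We now state the main theorem.

**Theorem 2.3.** *For even $m$, let $G_m=G(4m,3m/2)$, which has $n=19m/2-1$ vertices.*

*(a) We have $\operatorname{xc}(P(G_m))=2^{\Theta(n)}$.*

*(b) Fix $\rho>1$. Let $Q\supseteq P(G_m)$ be a polyhedron such that $\min_Q\alpha^Ty\ge\rho^{-1}\min_{P(G_m)}\alpha^Ty$ for all $\alpha\in\{0,1\}^E$. Then $\operatorname{xc}(Q)=2^{\Omega(n)}$, with a constant depending on $\rho$.*

*(c) For the graphs $G(p,q)$ with $w=0$ and $\alpha\in\{0,1\}^E$, it is NP-complete to decide whether the optimal value of the MW-PDSP is zero.*

We prove the theorem after two claims. Name the sites of $G(4m,q)$, in order, $a_1,b_1,c_1,d_1,\dots,a_m,b_m,c_m,d_m$. Let $f_i$ be the edge joining $d_i$ to the link between $c_i$ and $d_i$.

**Claim 2.4.** *For each $i$, a dominating matching of $G(4m,q)$ covers $b_i$ or covers both $a_i$ and $c_i$. A matching with this property is dominating if it also contains every $f_i$ and covers a hub.*

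*Proof of Claim 2.4.* The stated property says exactly that the two links next to each $b_i$ have covered neighbors. Every other link, and every hub, is adjacent to some $d_i$. A covered hub is adjacent to all sites. □

Name the hubs of $G_m$ as $r_1,\dots,r_m,h_1,\dots,h_{m/2}$. Call the edges
$$a_ir_i,\qquad c_ir_j\ (i\ne j),\qquad b_ih_l,\qquad f_i$$
*allowed*. For each edge $ij$ of the complete graph $K_m$, put $z_{ij}=y_{c_ir_j}+y_{c_jr_i}$.

**Claim 2.5.** *The map $y\mapsto z$ sends the dominating matchings of $G_m$ that use only allowed edges onto the perfect matchings of $K_m$.*

*Proof of Claim 2.5.* Take such a dominating matching, and let $I$ be the set of indices $i$ with $b_i$ uncovered. There are only $m/2$ hubs $h_l$, so $|I|\ge m/2$. By Claim 2.4, the $2|I|$ sites $a_i,c_i$ with $i\in I$ are matched to distinct hubs among $r_1,\dots,r_m$. Hence $|I|=m/2$ and these sites use all those hubs. In particular, no $c_i$ with $i\notin I$ is covered.

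If $c_i$ is matched to $r_{j(i)}$, then the pairs $\{i,j(i)\}$ with $i\in I$ partition $\{1,\dots,m\}$. The vector $z$ is the incidence vector of this perfect matching.

Conversely, let $J$ be a perfect matching of $K_m$. For each $ij\in J$ with $i<j$, take $a_ir_i$ and $c_ir_j$, and match $b_j$ to an unused hub $h_l$. Add all the $f_i$. The resulting matching $M_J$ is dominating by Claim 2.4, and it is sent to $J$. □

*Proof of Theorem 2.3.* (a) Setting $y_e=0$ on the edges that are not allowed defines a face of $P(G_m)$. By Claim 2.5, the perfect matching polytope of $K_m$ is a linear image of this face. Rothvoss [11] proved that this polytope has extension complexity $2^{\Omega(m)}$. Proposition 2.2 gives the upper bound.

(b) For an odd set $U\subseteq\{1,\dots,m\}$, let $\delta(U)$ be the set of edges of $K_m$ with exactly one end in $U$. Let $\alpha^U$ be $1$ on the edges that are not allowed and on the edges $c_ir_j$ with $ij\in\delta(U)$, and $0$ elsewhere.

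Every perfect matching of $K_m$ meets $\delta(U)$. By Claim 2.5, every dominating matching therefore has $\alpha^U$-weight at least $1$. Hence $(\alpha^U)^Ty\ge1/\rho$ is valid for $Q$. Its slack at $M_J$ is
$$|J\cap\delta(U)|-1+\varepsilon,\qquad\text{where }\varepsilon=1-1/\rho.$$
By the factorization theorem (see [13, Fact 2]), the matrix of these slacks has nonnegative rank at most $\operatorname{xc}(Q)+1$. Braun and Pokutta [12, Theorems 2.8 and 3.1] proved that, for fixed $0<\varepsilon<1$, this matrix has nonnegative rank $2^{\Omega(m)}$.

(c) Membership in NP is clear. Satisfiability is NP-complete when every clause has at least two literals and every variable occurs twice positively and once negatively. To see this, give each occurrence in a 3SAT formula its own variable, join the copies by a cycle of implications as in [17], and complement variables where necessary.

For such a formula with $m$ variables, let $a_i,c_i$ represent the positive occurrences of variable $i$ and let $b_i$ represent the negative one. Reserve $s-1$ hubs for each clause with $s$ literals. Give weight $0$ to the edges between these hubs and the sites of that clause, and to every $f_i$. All other edges have weight $1$.

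A dominating matching of weight zero leaves a site of every clause uncovered. By Claim 2.4, the uncovered occurrences are never contradictory, so they can all be made true. Conversely, given a satisfying assignment, leave one true occurrence of each clause uncovered. Match the other occurrences to the hubs of their clauses and add the $f_i$. This matching has weight zero and is dominating by Claim 2.4. □

We next show that "convex" cannot be replaced by "biconvex" in this lower bound. We make no attempt to optimize the exponent.

**Theorem 2.6.** *For every biconvex graph $G$, we have $\operatorname{xc}(P(G))\le n^{O(1)}$.*

The proof guesses the cuts that few matching edges cross and uses a linear program between them. This idea comes from work on the path traveling salesman problem [18, 19].

Since $P(G)$ is the product of the polytopes of the components, we may assume that $G$ is connected. Order its classes $A$ and $B$ so that every neighborhood is an interval. Call a vertex $t$ *regular* if every vertex before $N(t)$ has all its neighbors before $t$, and every vertex after $N(t)$ has all its neighbors after $t$. The next claim is related to the structure of biconvex orderings in [20].

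**Claim 2.7.** *After possibly reversing the order of $B$, the following holds. Every dominating matching covers a set of at most six vertices that contains a neighbor of each irregular vertex.*

*Proof of Claim 2.7.* Since $G$ is connected, consecutive vertices of a class have a common neighbor. Also, an interval that avoids $t$ lies on one side of $t$. These two facts give:

($*$) The neighborhoods of the vertices before $N(t)$ all lie on the same side of $t$. The same is true for the vertices after $N(t)$.

Let $a',a''$ be the first and last vertices of $A$. Choose $b'\in N(a')$ and $b''\in N(a'')$, and reverse $B$ if necessary so that $b'\le b''$. Applying ($*$) with $a'$ and $a''$ shows that every $t\in B$ with $b'\le t\le b''$ is regular.

If $s<t\le b'$, then $N(s)\subseteq N(t)$. Indeed, a vertex $a\in N(s)\setminus N(t)$ would have its neighbors before $t$. One of $a',a''$ lies on the same side of $N(t)$ as $a$ and has a neighbor after $t$, which contradicts ($*$). Symmetrically, $N(s)\subseteq N(t)$ if $b''\le t<s$. Thus covered neighbors of the first and last vertices of $B$ take care of all irregular vertices of $B$.

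Let $t\in A$ be adjacent to neither $b'$ nor $b''$. By these inclusions, $N(t)$ lies strictly between $b'$ and $b''$. Applying ($*$) with $b'$ and $b''$ shows that $t$ is regular.

Finally, each vertex of $N(b')$ has a covered neighbor. It is therefore adjacent to the last covered vertex at or before $b'$, or to the first one at or after $b'$. Two more vertices handle $N(b'')$ in the same way. □

**Claim 2.8.** *Let $H$ be an induced subgraph of $G$, and let $(x,y)$ satisfy (2) and (3) in $H$. Then $(x,y)$ is a convex combination of matchings of $H$, each of which covers every $v$ with $x_v=1$ and covers a vertex of every interval $I$ of a class of $H$ with $\sum_{v\in I}x_v\ge4$.*

*Proof of Claim 2.8.* Divide each class into consecutive blocks, closing a block as soon as its $x$-sum reaches $1$. Every block has sum less than $2$, and only the last block of a class can remain open. An interval containing no closed block meets at most two blocks, so its sum is less than $4$.

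Add to (2) and (3) the constraints that every closed block has sum at least $1$. This system describes flows with integer bounds in the network
$$\text{source}\to\text{blocks of }A\to A\to B\to\text{blocks of }B\to\text{sink}.$$
Hence $(x,y)$ is a convex combination of its integral solutions. Each of them meets every closed block, and each covers $v$ if $x_v=1$. □

*Proof of Theorem 2.6.* We work with $y$, since it determines $x$ by (2). Let $Z(a,b)$ consist of the vertices of $A$ up to $a$ and the vertices of $B$ up to $b$.

The states are the triples $(a,b,F)$, where $a\in A$, $b\in B$, and $F$ is a matching of at most six edges, each with exactly one end in $Z(a,b)$. We add a start state $(0,0,\emptyset)$ and a terminating state $(\infty,\infty,\emptyset)$, where $0$ and $\infty$ lie before and after all vertices.

Consider states $(a,b,F)$ and $(a^*,b^*,F^*)$ with $a<a^*$ and $b<b^*$. Call $W=Z(a^*,b^*)\setminus Z(a,b)$ their *slab*. Suppose that $F\cup F^*$ is a matching and that every edge belonging to exactly one of $F,F^*$ has an end in $W$. Let $H$ be induced by the vertices of $W$ that $F\cup F^*$ does not cover.

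We allow a rule from the first state to the second. Its polytope consists of the sums of the incidence vector of $F^*\setminus F$ and a vector $y'$ on the edges of $H$, where $(x',y')$ satisfies (2) and (3) in $H$ and:

- $x'_v=1$ for each $v\in\{a^*,b^*\}$ that belongs to $H$;
- $\sum_{v\in N(t)}x'_v\ge4$ for each regular $t$ such that $N(t)$ is contained in $H$ and contains neither $a^*$ nor $b^*$.

Rules with empty polytopes are omitted. Let $K$ be the convex hull of the values of the derivations from the start state. By Proposition 2.1, $\operatorname{xc}(K)\le n^{O(1)}$.

*Every point of $K$ is a convex combination of matchings in which each regular vertex has a covered neighbor.* Fix a derivation. By Claim 2.8, it suffices to consider the case where each $y'$ is replaced by one of the matchings given by that claim.

The slabs partition $V$. An edge that occurs in some set $F$ occurs in exactly the states visited between the slabs of its two ends. It is therefore contributed once, and it belongs to $F\cup F^*$ in both of those slabs. Hence the contributed edges form a matching. This matching covers the vertices $a,b$ of every intermediate state.

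Let $t$ be regular. If $N(t)$ contains none of these vertices, then it lies within one slab. There it either contains a vertex covered by $F\cup F^*$, or it has $x'$-sum at least $4$ and Claim 2.8 applies.

*Every dominating matching $M$ belongs to $K$.* Let $M$ cover $u_1<\dots<u_k$ in $A$ and $v_1<\dots<v_k$ in $B$. Let $F_l$ be the set of edges of $M$ with exactly one end in $Z(u_l,v_l)$. Visit all the states $(u_l,v_l,F_l)$ with $|F_l|\le6$, and let each $y'$ record the edges of $M$ inside the slab. Only the constraints with right side $4$ need checking.

Suppose that one fails, say for $t\in B$; the other case is symmetric. Then the covered vertices of $N(t)$ are $u_{g+1},\dots,u_l$ with $1\le l-g\le3$, and $(u_l,v_l,F_l)$ is not visited. Since $t$ is regular, the partners of $u_{l+1},\dots,u_k$ lie after $t$. Hence $v_{l+1},\dots,v_k$ also lie after $t$, whereas the partners of $u_1,\dots,u_g$ lie before $t$.

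Thus at most three edges of $F_l$ leave $Z(u_l,v_l)$ from $A$. The same number leave from $B$, because this set has $l$ covered vertices in each class. So $|F_l|\le6$, a contradiction.

Finally, for each set $Y$ of at most six vertices containing a neighbor of every irregular vertex, let $K_Y$ be the part of $K$ with $x_v=1$ for all $v\in Y$. The first assertion gives $K_Y\subseteq P(G)$. By the second assertion and Claim 2.7, every dominating matching lies in some $K_Y$. Hence $P(G)$ is the convex hull of these $O(n^6)$ polytopes, and Proposition 2.1 completes the proof. □

## 3. Linear Programming and Paired-domination with Vertex Weights

We now drop the edge weights. The lower bound of Theorem 2.3 then disappears for the whole class of convex bipartite graphs.

**Theorem 3.1.** *For every convex bipartite graph $G$, we have $\operatorname{xc}(X(G))=O(n^7)$. The MW-PDSP with $\alpha=0$ and arbitrary vertex weights can be solved in such graphs with $O(n^7)$ arithmetic operations.*

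The recursion follows Baptiste's method of splitting a schedule at the job with the latest deadline [21].

View the ordered class as points $1,\dots,p$. View the other class as intervals $I_j=[l_j,r_j]$, $1\le j\le q$, with $r_1\le\dots\le r_q$. Write $\mu(j)$ for the point matched to $I_j$. Call a matching *normal* if $\mu(j)<\mu(k)$ whenever $I_j,I_k$ are matched, $j<k$ and $l_j\le\mu(k)$.

Define $\phi_j(c)=\max(c,r_j)$ if $l_j\le c+1$, and $\phi_j(c)=c$ otherwise. To *scan* a matching from a value $c$, apply the maps $\phi_j$ of its intervals in increasing order of $\mu(j)$. If a scan from $0$ ends at $p$, then every point lies in a matched interval.

**Claim 3.2.** *Every paired-dominating set is the covered set of a normal matching whose scan from $0$ ends at $p$.*

*Proof of Claim 3.2.* Choose a perfect matching of the set that maximizes $\sum_j j\,\mu(j)$. If $j<k$ and $l_j\le\mu(k)<\mu(j)$, then both points lie in both intervals, and exchanging them increases the sum. So the matching is normal.

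Take an inclusion-minimal family of matched intervals whose union contains all points, and list it from left to right. Both the left and the right ends increase strictly. By normality, the scan reads these intervals in this order. The first starts at $1$, and each later one starts at most one point after its predecessor ends. Hence the scan reaches the right end of each in turn, and it ends at $p$. □

*Proof of Theorem 3.1.* Use states $(k,s,t,c,c')$ with $0\le k\le q$, $0\le s<t\le p+1$ and $0\le c,c'\le p$. A matching *fits* this state if:

- it uses only points strictly between $s$ and $t$, and only intervals $I_j$ with $j\le k$ and $s<l_j\le t$;
- no interval of $G$ lies strictly between two consecutive members of the set formed by $s$, $t$ and the matched points;
- its scan from $c$ ends at $c'$.

There are three kinds of rules.

1. For $k\ge1$, pass to $(k-1,s,t,c,c')$ and contribute $0$.
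2. For $k\ge1$ with $s<l_k$, choose $u\in I_k$ with $u<t$ and a value $c''$. Pass to both $(k-1,s,u,c,c'')$ and $(k-1,u,t,\phi_k(c''),c')$. Contribute the vector in $\mathbb R^V$ that marks $u$ and $I_k$.
3. For $k=0$, terminate with contribution $0$ if $c=c'$ and no interval lies strictly between $s$ and $t$.

The two states in rule 2 permit disjoint sets of points and disjoint sets of intervals. By induction on $k$, every derivation therefore yields the covered set of a fitting matching.

Conversely, the covered set of every normal fitting matching has a derivation. If $I_k$ is unmatched, use rule 1. Otherwise put $u=\mu(k)$. The other matched intervals with $l_j\le u$ are matched before $u$, by normality. Those with $l_j>u$ are matched after $u$. Rule 2 and induction then apply.

A matching that fits $(q,0,p+1,0,p)$ is dominating. By Claim 3.2, every paired-dominating set comes from a normal matching that fits this state. Hence its derivations generate $X(G)$. There are $O(n^7)$ rules, each contributing a single point. Proposition 2.1 gives the formulation, and evaluating the rules in increasing order of $k$ gives the algorithm. □

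In chordal bipartite graphs, vertex weights alone are enough to force large formulations. Let $\operatorname{STAB}(H)$ denote the stable set polytope of a graph $H$.

**Theorem 3.3.** *Let $\mathcal C$ be the class of chordal bipartite graphs or the class of strongly chordal graphs, and let $\alpha=0$.*

*(a) For every graph $H$ with $k$ vertices and $\ell$ edges, there is $G\in\mathcal C$ with $3k+6\ell$ vertices and $\operatorname{xc}(X(G))\ge\operatorname{xc}(\operatorname{STAB}(H))$. In particular, $\mathcal C$ contains a family of graphs with $\operatorname{xc}(X(G))=2^{\Omega(n/\log n)}$.*

*(b) The MW-PDSP is NP-hard in $\mathcal C$ with vertex weights in $\{1,2\}$.*

*(c) In chordal bipartite graphs, it is NP-hard for any two fixed distinct nonnegative rational vertex weights. With weights in $\{0,1\}$, it is NP-hard to approximate within $c\log n$ for some constant $c>0$.*

Let $H$ be a hypergraph on a set $U$ whose edges have size at least two. A *transversal* is a subset of $U$ meeting every edge, and $\tau$ denotes the least size of one. Construct a graph $G_H$ as follows.

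- Take a set $R_e$ of $|e|-1$ hubs for each edge $e$, and a set $R_0$ of $|U|$ further hubs. Let $R$ be the set of all hubs, and attach a pendant vertex to each hub.
- For each $v\in U$, add a vertex $b_v$ adjacent to all hubs.
- For each incidence $v\in e$, add a vertex $a_{ve}$ adjacent to the hubs in $R_e$. Add also a vertex $t_{ve}$ adjacent to $a_{ve}$ and $b_v$.

Obtain $G_H^+$ by making all the vertices $a_{ve}$ and $b_v$ into one clique.

**Claim 3.4.** *The graph $G_H$ is chordal bipartite, and $G_H^+$ is strongly chordal.*

*Proof of Claim 3.4.* The hubs and the $t_{ve}$ form one color class of $G_H$. On an induced cycle of length at least six, the two neighbors of a vertex cannot have nested neighborhoods. Since $N(a_{ve})\subseteq N(b_v)$, such a cycle contains no $t_{ve}$, and it clearly contains no pendant vertex. After these vertices are deleted, each neighbor of a hub in $R_e$ has neighborhood $R_e$ or $R$, and each neighbor of a hub in $R_0$ has neighborhood $R$. So the cycle contains no hub either. The remaining vertices are independent, and no such cycle exists.

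In $G_H^+$, delete the pendant vertices, then the $t_{ve}$, then the hubs, and then the clique. The same inclusions show that the required closed neighborhoods are nested at every step. □

For a paired-dominating set $S$, let $C(S)=\{v:b_v\in S\}$. Let $\nu(S)$ be the number of edges of $H$ that $C(S)$ misses. Clearly $|C(S)|+\nu(S)\ge\tau$.

**Claim 3.5.** *In both graphs, every paired-dominating set $S$ satisfies $|S|\ge2|R|+\nu(S)$. In $G_H$, it contains at least $\nu(S)$ vertices $t_{ve}$. In both graphs, every transversal equals $C(S)$ for some paired-dominating set $S$ of size $2|R|$ containing no $t_{ve}$.*

*Proof of Claim 3.5.* Fix a perfect matching of $S$. The pendant vertices force $R\subseteq S$. Since $R$ is independent, the hubs and their partners are $2|R|$ distinct vertices.

Suppose that $C(S)$ misses $e$. Each $t_{ve}$ with $v\in e$ needs a neighbor in $S$, so all $|e|$ vertices $a_{ve}$ belong to $S$. They are adjacent to only $|e|-1$ hubs, so one of them is not matched to a hub. This gives an additional vertex of $S$ for each missed edge. In $G_H$, the partner of that vertex must be $t_{ve}$.

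Now let $C$ be a transversal. Match the $b_v$ with $v\in C$ into $R_0$. For each $e$, match the at most $|e|-1$ vertices $a_{ve}$ with $v\notin C$ into $R_e$. Match the remaining hubs to their pendant vertices. Each $t_{ve}$ is adjacent to a covered $a_{ve}$ or $b_v$, and every other vertex is a hub or is adjacent to one. So this matching is dominating. □

*Proof of Theorem 3.3.* Let $G$ be $G_H$ or $G_H^+$, according to the class.

(a) If $H$ is a graph, then $G$ has $3k+6\ell$ vertices. By Claim 3.5, the equation $\sum_i x_i=2|R|$ defines a face of $X(G)$. The projection of this face onto the coordinates $b_v$ is the convex hull of the vertex covers of $H$. Complementing the coordinates gives $\operatorname{STAB}(H)$. Göös, Jain and Watson [13, Theorem 1] give $k$-vertex graphs of bounded degree with $\operatorname{xc}(\operatorname{STAB}(H))=2^{\Omega(k/\log k)}$, and for these graphs $n=\Theta(k)$.

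(b) Give weight $2$ to the $b_v$ and weight $1$ to all other vertices. By Claim 3.5, every paired-dominating set $S$ has weight
$$|S|+|C(S)|\ge2|R|+\nu(S)+|C(S)|\ge2|R|+\tau,$$
and the last value is attained. Computing $\tau$ is NP-hard.

(c) Let $0\le\gamma<\beta$. In $G_H$, give weight $\beta$ to the $b_v$ and the $t_{ve}$, and weight $\gamma$ to all other vertices. By Claim 3.5, a paired-dominating set has at least $2|R|$ vertices, of which at least $\tau$ have weight $\beta$. Both bounds are attained together. The optimal value is therefore $2\gamma|R|+(\beta-\gamma)\tau$, which proves NP-hardness.

For $\gamma=0$ and $\beta=1$, the optimal value is $\tau$. Raz and Safra [22] proved that it is NP-hard to approximate $\tau$ within some constant multiple of the logarithm of the input size. Edges of size one can be avoided by duplicating every element of $U$, which leaves $\tau$ unchanged. Since $G_H$ has polynomial size, the result follows. □

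Theorem 3.3(a) leaves a logarithmic gap in the exponent against Proposition 2.2, and this gap comes entirely from [13]. The recent preprint [23] reports explicit stable set polytopes whose extension complexity is exponential in the dimension. Any such bound for graphs with linearly many edges gives, through the same reduction, the optimal order $2^{\Theta(n)}$ for $\operatorname{xc}(X(G))$ in both classes.

## References

[1] M. K. Tural, Ç. Arı, Solving the minimum weighted paired-dominating set problem in trees using linear programming, manuscript.

[2] T. W. Haynes, P. J. Slater, Paired-domination in graphs, Networks 32 (1998) 199–206.

[3] M. Farber, Characterizations of strongly chordal graphs, Discrete Mathematics 43 (1983) 173–189.

[4] L. Chen, C. Lu, Z. Zeng, Labelling algorithms for paired-domination problems in block and interval graphs, arXiv:0802.2742.

[5] T.-Y. Mu, C.-C. Lin, Complexity of paired domination problems on circle and $k$-polygon graphs, arXiv:2411.19473.

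[6] R.-W. Hung, Linear-time algorithm for the paired-domination problem in convex bipartite graphs, Theory of Computing Systems 50 (2012) 721–738.

[7] B. S. Panda, D. Pradhan, Minimum paired-dominating set in chordal bipartite graphs and perfect elimination bipartite graphs, Journal of Combinatorial Optimization 26 (2013) 770–785.

[8] L. Chen, C. Lu, Z. Zeng, A linear-time algorithm for paired-domination problem in strongly chordal graphs, Information Processing Letters 110 (2009) 20–23.

[9] L. Chen, C. Lu, Z. Zeng, Hardness results and approximation algorithms for (weighted) paired-domination in graphs, Theoretical Computer Science 410 (2009) 5063–5071.

[10] C.-C. Lin, C.-Y. Hsieh, A linear-time algorithm for the weighted paired-domination problem on block graphs, arXiv:1605.00372.

[11] T. Rothvoss, The matching polytope has exponential extension complexity, Journal of the ACM 64 (2017), Article 41.

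[12] G. Braun, S. Pokutta, The matching problem has no fully-polynomial size linear programming relaxation schemes, arXiv:1403.6710.

[13] M. Göös, R. Jain, T. Watson, Extension complexity of independent set polytopes, SIAM Journal on Computing 47 (2018) 241–269; arXiv:1604.07062.

[14] X. Jia, O. Svensson, W. Yuan, The exact bipartite matching polytope has exponential extension complexity, Proceedings of SODA, 2023.

[15] R. K. Martin, R. L. Rardin, B. A. Campbell, Polyhedral characterization of discrete dynamic programming, Operations Research 38 (1990) 127–138.

[16] V. Kaibel, A. Loos, Branched polyhedral systems, Proceedings of IPCO, 2010.

[17] C. A. Tovey, A simplified NP-complete satisfiability problem, Discrete Applied Mathematics 8 (1984) 85–89.

[18] V. Traub, J. Vygen, Approaching 3/2 for the $s$-$t$-path TSP, Journal of the ACM 66 (2019), Article 14.

[19] R. Zenklusen, A 1.5-approximation for path TSP, Proceedings of SODA, 2019.

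[20] N. Abbas, L. K. Stewart, Biconvex graphs: ordering and algorithms, Discrete Applied Mathematics 103 (2000) 1–19.

[21] P. Baptiste, Polynomial time algorithms for minimizing the weighted number of late jobs on a single machine with equal processing times, Journal of Scheduling 2 (1999) 245–252.

[22] R. Raz, S. Safra, A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP, Proceedings of STOC, 1997.

[23] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578 (2026).
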